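\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\,\mathrm{d}\nu}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}

\title{The label complexity of kernel similarity learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity learning fits a map from features to a Euclidean space so that distances match measured dissimilarities. We determine, up to logarithmic factors, how many pairs must be measured to bring the regularized risk within a factor $1+\eps$ of its minimum. The answer is $\widetilde\Theta(d^2\eps^{-1}\log\kappa+d\eps^{-2})$, where $d$ is an effective dimension of the kernel and $\kappa$ compares the variance of the features with the regularization parameter. The upper bound holds for every distribution and every dissimilarity with finite second moments. It assumes no noise model and does not depend on the number of objects. The pairs must be chosen adaptively: any design fixed in advance needs $\Omega(\kappa^{1/3})$ measurements, even when $d=2$. The quadratic term remains necessary when the output space is a plane.
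\end{abstract}

\section{Introduction}

Suppose that each object $x$ has a feature vector $\phi(x)$ in a Hilbert space, and that a pair of objects can be assigned a dissimilarity $D\ge0$ by an experiment. We want a linear map $W$ for which $\|W\phi(x)-W\phi(x')\|$ predicts $D$ in mean square. Rabadi \cite{rabadi} studied this kernel regression problem with a practical question in mind: how many comparisons must be made before the others can be inferred?

His main example comes from neuroscience. One recording gives the neural features of an object, but the confusion rate of two objects requires a behavioral experiment on that pair. Recommendation has the same imbalance, since a catalogue of products is already encoded while each customer supplies few judgments. In both cases the cost is the number of labeled pairs, and the pairs can be chosen. Human judgments need not be Euclidean, so a useful guarantee should compare the learned map with the best available one on arbitrary data. It should also remain informative when that map is very accurate, which calls for relative error.

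The generalization bounds in \cite{rabadi} and in related work on metric learning \cite{cao,verma,jain,tatli} are additive, and they concern randomly drawn data and bounded losses. Kumar and Dasgupta \cite{kumar} learn a Mahalanobis distance from chosen triplets, assuming that the answers come from that distance. Distance matrices can be approximated from few entries \cite{indyk,bakshi}, but the number of entries grows at least linearly with the number of objects. The model for our question is the theorem of Chen and Price \cite{chen}: linear regression in $\R^N$ can be solved to relative error $\eps$ with $O(N/\eps)$ labels chosen in advance. The closest nonlinear results are for single-index models \cite{gajjar,li}, which include our problem with a one-dimensional output. They carry an additive error proportional to the energy of the signal, and reducing that error has a polynomial cost in labels.

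Here we obtain a purely relative guarantee for the regularized problem and show that its label complexity is
\[
\widetilde\Theta\Big(\frac{d^2}{\eps}\log\kappa+\frac{d}{\eps^2}\Big).
\]
The parameters are defined below. Theorem~\ref{thm:main} is the upper bound. Theorem~\ref{thm:lower} is the lower bound, valid for small $\eps$ once $\kappa$ exceeds a fixed power of $d$. Without regularization, an additive error can be reduced at only logarithmic cost (Corollary~\ref{cor:linear}). Theorem~\ref{thm:rank} gives relative error under any constraint on the output dimension.

Although squared distances are linear in $W^\top W$, the answer differs from that of linear regression in three ways. Adaptivity improves the dependence on $\kappa$ exponentially. A term of order $\eps^{-2}$ is unavoidable, but it involves only $d$ and not $d^2$. Finally, counting parameters gives the wrong answer: maps from $\R^d$ to the plane have $2d$ parameters, yet competing with them takes $\Omega(d^2/\eps)$ labels. Thus lowering the output dimension, which \cite{rabadi} proposes as a regularizer, does not reduce the worst-case number of comparisons as long as two dimensions remain.

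The learner repeatedly discards poor hypotheses, as is usual in agnostic active learning \cite{balcan}. The main observation is that the pairs split into two parts. On one part all nearly optimal maps agree closely. On the other they may disagree, but they all predict short distances. The natural split depends on the unknown labels, yet one that is just as good can be computed from the surviving hypotheses alone. The two parts are sampled differently and produce the two terms of the bound.

\subsection{Preliminaries}

Let $\phi$ take values in a separable Hilbert space $\Hi$. Let $(x,x',D)$ be a random pair of objects with a label $D\ge0$, and put $z=\phi(x)-\phi(x')$. We assume only that $\E\|z\|^2$ and $\E D^2$ are finite. For an operator $W:\Hi\to\ell_2$ with Hilbert--Schmidt norm $\|W\|$, and for $\lambda>0$, define
\[
R(W)=\E\big(\|Wz\|-D\big)^2,\qquad L(W)=R(W)+\lambda\|W\|^2,\qquad L^*=\inf_W L(W).
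\]
If $x,x'$ are independent draws from a population, $R$ is the generalization error of \cite{rabadi}. If they are uniform on a pool of $m$ objects, it is the error over all $m^2$ pairs. With $\Sigma=\E zz^\top$, the effective dimension at level $\zeta$ and the condition number are
\[
d_\zeta=\tr\Sigma(\Sigma+\zeta I)^{-1},\qquad \kappa=2+\|\Sigma\|_{\rm op}/\lambda .
\]
Note that $d_\zeta\le\dim\Hi$.

\begin{definition}[Active learner]
An active learner knows $\phi$, $\lambda$ and the distribution of $(x,x')$. It may choose a pair and receive an independent draw of $D$ given that pair. It is \emph{nonadaptive} if it chooses all of its pairs before seeing a label. Its cost is the maximum number of labels it requests. Computation is unrestricted.
\end{definition}

A fixed dissimilarity function is a special case. The letters $c,C$ denote positive absolute constants. Tildes hide polynomial factors in $\log(d/\eps)$, $\log\log\kappa$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

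All our estimates use importance sampling. Let $\nu$ be a finite measure and $Y$ a known function of $(z,D)$. To estimate $\int\E[Y\mid z]f(z)\dn$ for all $f$ in a class, we draw $z_1,\dots,z_n$ independently from a probability measure $p\nu$, query them, and return $\sum_i c_if(z_i)$ with $c_i=Y_i/(np(z_i))$. By symmetrization, the expected largest error is at most
\begin{equation}\label{eq:sym}
2\,\E\sup_f\Big|\sum_i\sigma_ic_if(z_i)\Big|,
\end{equation}
where the $\sigma_i$ are independent random signs. We use three standard facts \cite{ledoux}.
\begin{itemize}
\item \emph{Contraction.} Applying to each coordinate a $1$-Lipschitz function that vanishes at $0$ at most doubles $\E\sup_{t\in\mathcal T}|\sum_i\sigma_it_i|$.
\item \emph{Sudakov's inequality.} If $g$ is a standard Gaussian vector and $\E\sup_{t\in\mathcal T}\langle g,t\rangle\le\omega$, then $\mathcal T$ is covered by at most $\exp(C\omega^2/a^2)$ Euclidean balls of radius $a$.
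\item \emph{Dudley's inequality.} If $0\in\mathcal T\subset[-s_1,s_1]^n$ has covering numbers $\mathcal N(s)$ in the maximum norm, then for $0<s_0\le s_1$,
\[
\E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_ic_it_i\Big|\le C\Big(\sum_ic_i^2\Big)^{1/2}\Big(s_0\sqrt n+\int_{s_0}^{s_1}\sqrt{\log\mathcal N(s)}\,\mathrm ds\Big).
\]
\end{itemize}
Also, for $G\succeq0$ and an orthogonal projection $\Pi$,
\begin{equation}\label{eq:trace}
\tr G(G+I)^{-1}\le\rank\Pi+\tr (I-\Pi)G,
\end{equation}
because $G(G+I)^{-1}$ is dominated by both $I$ and $G$.

\section{Theoretical analysis}

For the upper bounds we may assume that $z$ takes finitely many values. To see this, replace $z$ by its conditional mean $z'$ on a finite partition, chosen so that $\E\|z-z'\|^2\le\eta^2\lambda$. This changes $\sqrt{L(W)}$ by at most $\eta\sqrt\lambda\|W\|\le\eta\sqrt{L(W)}$, and it can only decrease $\Sigma$. A query at a value of $z'$ is made by drawing a pair from the corresponding cell. Taking $\eta=c\eps$ affects only constants.

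We work in the span of these values and parametrize hypotheses by $A=W^\top W\succeq0$. Write $f_A(z)=\sqrt{z^\top Az}$, $\bar D=\E[D\mid z]$ and $v(A)=\tr(\Sigma+\lambda I)A$. Then
\begin{equation}\label{eq:L}
L(A)=\E D^2+v(A)-2\,\E[\bar Df_A].
\end{equation}
This function is convex and has a minimizer $A^*$. For a compact set $\V$, let $\osc_\V L=\max_\V L-\min_\V L$. The first lemma gives the split described in the introduction.

\begin{lemma}\label{lem:split}
(a) There is a set $S$ of values of $z$ such that, whenever $L(A),L(A')\le L^*+\Delta$,
\[
\E\big[\one_{S^c}(f_A-f_{A'})^2\big]\le8\Delta,\qquad \E\big[\one_Sf_A^2\big]\le4(L^*+\Delta).
\]
(b) If $\V$ is compact and convex, $A,A'\in\V$ and $0<\gamma\le1/2$, then
\[
\big|L(A)-L((1-\gamma)A+\gamma A')\big|\le7\sqrt\gamma\,\osc_\V L .
\]
\end{lemma}

\begin{proof}
Given $A_0,A_1$, put $A_t=(1-t)A_0+tA_1$, $f_t=f_{A_t}$ and $g_t=f_t-(1-t)f_0-tf_1$. By \eqref{eq:L},
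\begin{equation}\label{eq:gap}
(1-t)L(A_0)+tL(A_1)-L(A_t)=2\,\E[\bar Dg_t].
\end{equation}
Since $f_t^2-((1-t)f_0+tf_1)^2=t(1-t)(f_1-f_0)^2$, we have, with $0/0=0$,
\begin{equation}\label{eq:g}
\frac{t(1-t)(f_1-f_0)^2}{2f_t}\le g_t\le\frac{t(1-t)(f_1-f_0)^2}{f_t}.
\end{equation}

For (a), take $A_0=A^*$, $A_1=A$ and $S=\{\bar D\le f_0/2\}$. The left side of \eqref{eq:gap} is at most $t\Delta$, so $(1-t)\E[\bar D(f_1-f_0)^2/f_t]\le\Delta$. Outside $S$ we have $f_t<2\bar D$ for small $t$. Letting $t\to0$ gives $\E[\one_{S^c}(f_A-f_0)^2]\le2\Delta$, and the first bound follows by the triangle inequality. On $S$ we have $\bar D\le f_0-\bar D$, so $f_A\le|f_A-\bar D|+|f_0-\bar D|$. Hence $\E[\one_Sf_A^2]\le2L(A)+2L^*$.

For (b), take $A_0=A$ and $A_1=A'$. Since $f_\gamma\ge\sqrt{2\gamma}f_{1/2}$, \eqref{eq:g} gives $0\le g_\gamma\le6\sqrt\gamma\,g_{1/2}$. By \eqref{eq:gap}, $2\E[\bar Dg_{1/2}]\le\osc_\V L$. Using \eqref{eq:gap} at $t=\gamma$, we get $|L(A_0)-L(A_\gamma)|\le(\gamma+6\sqrt\gamma)\osc_\V L$.
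\end{proof}

On $S$, the following estimate will be enough.

\begin{lemma}\label{lem:short}
Let $B\succ0$, $t>0$, and let $X$ be a set of values of $z$. With $n$ labels one can estimate $\Phi(A)=\E[\one_XYf_A]$ so that
\[
\E\sup_{\tr B^{-1}A\le t}\big|\hat\Phi(A)-\Phi(A)\big|\le C\sqrt{\frac{t\;\E[\one_Xz^\top Bz]\;\E Y^2}{n}} .
\]
\end{lemma}

\begin{proof}
Put $u=B^{1/2}z$ and sample with density proportional to $\one_X\|u\|^2$. With $U=A^{1/2}B^{-1/2}$ and $g$ standard Gaussian,
\[
f_A=\|Uu\|=\sqrt{\pi/2}\;\E_g|\langle U^\top g,u\rangle|,\qquad \E_g\|U^\top g\|\le\sqrt t .
\]
So \eqref{eq:sym} is at most $C\sqrt t\,\E\sup_{\|y\|\le1}\big|\sum_i\sigma_ic_i|\langle y,u_i\rangle|\big|$. By contraction this is at most $C\sqrt t\,(\E\sum_ic_i^2\|u_i\|^2)^{1/2}$. The last expectation is at most $\E[\one_X\|u\|^2]\,\E Y^2/n$.
\end{proof}

Outside $S$ we must use the fact that the hypotheses are close to one another. The difficulty is that the closeness concerns distances, while it is their squares that are linear in $A$. The next lemma handles this. Its proof uses the reweighting of Cohen et al.\ \cite{cohen} at many scales, in the spirit of \cite{musco,jambulapati}, together with a two-step covering as in \cite{bourgain} and the perceptron covering argument of \cite{zhang}.

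\begin{lemma}\label{lem:local}
Let $\nu$ be a finite measure on a finite set, $\chi$ a vector-valued function on it, $M\ge2$ and $0<\gamma\le1$. Suppose that $G=\int\chi\chi^\top\dn$ satisfies $\tr G(G+I)^{-1}\le M$. Put $r_\theta=\sqrt{1+\langle\theta,\chi\rangle}-1$, and let $\Theta$ be a set of vectors satisfying
\[
\|\theta\|\le1,\qquad \gamma\le1+\langle\theta,\chi\rangle\le M\ \text{ everywhere},\qquad\int r_\theta^2\dn\le1 .
\]
Let $\rho^2=\int\E[Y^2\mid z]\dn$ and $\ell=\log(2nM)$. With $O(n\ell)$ labels, and without knowing $\rho$, one can estimate $\Phi(\theta)=\int\E[Y\mid z]\,r_\theta\dn$ so that
\[
\E\sup_{\theta\in\Theta}\big|\hat\Phi(\theta)-\Phi(\theta)\big|\le C\rho\,\ell^2\sqrt{\frac{M}{\gamma n}} .
\]
\end{lemma}

\begin{proof}
We may assume that $0\in\Theta$. Note that $r_\theta^2\le M$ everywhere.

\emph{Layers.} For a function $w$ with values in $[0,1]$, let $H=I+\int w\chi\chi^\top\dn$ and $\psi=H^{-1/2}\chi$. Then
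\begin{equation}\label{eq:psi}
\int w\psi\psi^\top\dn\preceq I,\qquad\int w\|\psi\|^2\dn\le M .
\end{equation}
Given $h\ge1$, consider the compact set of functions $w$ for which $w\|\psi\|^2\le h$ everywhere, and choose one with the largest sum of values. Raising $w$ at one point cannot increase $\|\psi\|$ anywhere. Therefore $w\|\psi\|^2=h$ wherever $w<1$, and \eqref{eq:psi} gives $\nu\{w<1\}\le M/h$.

Let $w_j$ be this function for $h=2^j$, where $0\le j\le\lceil\log_2(nM)\rceil$. Let $X_j$ be the set of points at which $j$ is the least index with $w_j=1$. Then $\nu(X_j)\le2M/2^j$ for $j\ge1$. The points in no $X_j$ have measure at most $1/n$. They contribute at most $\rho\sqrt{M/n}$ to $\Phi$, and we ignore them. We spend $n$ labels on each $X_j$ and write $\rho_j^2=\int_{X_j}\E[Y^2\mid z]\dn$.

\emph{A decomposition.} Fix $j$, and let $h,w,H,\psi$ be as above for this index. On $X_j$ we have $w=1$ and $\|\psi\|^2\le h$. Write $r=r_\theta$ and $q=\langle\theta,\chi\rangle=2r+r^2$. Then $q=\langle H^{1/2}\theta,\psi\rangle$. Expanding $H^{1/2}\theta=H^{-1/2}H\theta$ gives
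\[
H^{1/2}\theta=\theta'+\theta'',\qquad \theta'=H^{-1/2}\theta+2\int w\,r\,\psi\dn,\qquad\theta''=\int w\,r^2\psi\dn .
\]
By \eqref{eq:psi}, $\|\theta'\|\le3$. Since $w\|\psi\|\le\sqrt h$, also $\|\theta''\|\le\sqrt h$. For $q,q'\ge\gamma-1$, the corresponding values of $r$ satisfy
\begin{equation}\label{eq:holder}
|r-r'|\le\min\big\{|q-q'|/\sqrt\gamma,\ |q-q'|^{1/2}\big\}.
\end{equation}

\emph{The layer $j=0$.} Here $\|H^{1/2}\theta\|\le4$. Sample $X_0$ with density proportional to $\|\psi\|^2$. By \eqref{eq:sym}, \eqref{eq:holder} and contraction, the expected error is at most
\[
C\gamma^{-1/2}\Big(\E\sum_ic_i^2\|\psi(z_i)\|^2\Big)^{1/2}\le C\rho_0\sqrt{M/(\gamma n)} .
\]

\emph{The layers $j\ge1$.} Sample from $\nu$ conditioned on $X_j$. We bound the covering numbers of $\{r_\theta\}$ on the sample. Let $g$ be a standard Gaussian vector and $Z=\langle g,\psi\rangle/\|\psi\|$, with $Z=0$ where $\psi=0$. Splitting at $|Z|=y$ and using Cauchy--Schwarz,
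\[
\langle g,\theta''\rangle\le y\sqrt h+\Big(\int r^4\dn\Big)^{1/2}\Big(\int w\|\psi\|^2Z^2\one_{|Z|>y}\dn\Big)^{1/2}.
\]
We have $\int r^4\dn\le M$. With $y=C\sqrt\ell$, \eqref{eq:psi} and the Gaussian tail bound give $\E\sup_\theta\langle g,\theta''\rangle\le C\sqrt{h\ell}$. By Sudakov's inequality, the vectors $H^{1/2}\theta$ are covered by at most $\exp(Ch\ell/a^2)$ balls of radius $a+3$.

Let $\vartheta$ lie in one of these balls, and start a vector $\vartheta_0$ at its center. While some sample point has $|\langle\vartheta-\vartheta_0,\psi(z_i)\rangle|>t$, add $\pm(t/h)\psi(z_i)$ to $\vartheta_0$, with the sign of that inner product. Each step lowers $\|\vartheta-\vartheta_0\|^2$ by at least $t^2/h$, so at most $(2n+1)^{(a+3)^2h/t^2}$ final vectors are possible. Thus the functions $q$ have a $t$-cover on the sample, in the maximum norm, whose logarithmic size is at most
\[
Ch\ell\big(a^{-2}+(a+3)^2t^{-2}\big).
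\]
We may truncate its elements below at $\gamma-1$. For $s\le1$ take $(a,t)=(1,s\sqrt\gamma)$, and for $s>1$ take $(a,t)=(s,s^2)$. In both cases \eqref{eq:holder} shows that the functions $r_\theta$ satisfy $\log\mathcal N(s)\le Ch\ell/(\gamma s^2)$.

Apply Dudley's inequality with $s_0=n^{-1/2}$ and $s_1=\sqrt M$. Since $\E\sum_ic_i^2=\nu(X_j)\rho_j^2/n\le2M\rho_j^2/(hn)$, the expected error on $X_j$ is at most $C\rho_j\ell^{3/2}\sqrt{M/(\gamma n)}$. Finally, $\sum_j\rho_j\le C\rho\sqrt\ell$.
\end{proof}

We now combine the two estimates. The hypotheses of the next lemma do not involve the labels, so the learner can check them.

\begin{lemma}\label{lem:round}
Let $\V$ be a nonempty compact convex set of positive semidefinite matrices. Let $\Delta,\zeta>0$, $d\ge\max\{2,d_\zeta\}$ and $0<\gamma\le1/2$. Suppose that a set $S$ and a number $s$ satisfy, for all $A,A'\in\V$,
\begin{equation}\label{eq:hyp}
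\zeta\tr A\le2\Delta,\qquad\E\big[\one_{S^c}(f_A-f_{A'})^2\big]\le8\Delta,\qquad\E\big[\one_Sf_A^2\big]\le s .
\end{equation}
There is a matrix $A_c\in\V$, chosen without labels, such that $n'+O(n\log(nd))$ labels give a function $F$ on $\V$ with
\begin{align*}
\E\sup_\V\big|F-L+L(A_c)\big|\le{}&7\sqrt\gamma\,\osc_\V L\\
&+C\sqrt{\max_\V L}\,\bigg(d\log^2(nd)\sqrt{\frac{\Delta}{\gamma n}}+\sqrt{\frac{d(s+\Delta)}{n'}}\bigg).
\end{align*}
\end{lemma}

\begin{proof}
Put $\Gamma=(\Delta/d)(\Sigma+\zeta I)^{-1}$, so that $\E z^\top\Gamma z\le\Delta$. Let $A_c$ maximize $\log\det(A+\Gamma)$ over $\V$, and write $B=A_c+\Gamma$ and $f=f_{A_c}$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\zeta$. Its rank is at most $2d$. First-order optimality, followed by \eqref{eq:trace} with $G=\Gamma^{-1/2}A_c\Gamma^{-1/2}$, gives for all $A\in\V$
\begin{equation}\label{eq:center}
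\tr B^{-1}A\le\tr B^{-1}A_c\le2d+\frac{2d\zeta}{\Delta}\tr A_c\le6d .
\end{equation}

For $A\in\V$ let $\tilde A=(1-\gamma)A+\gamma A_c$. By Lemma~\ref{lem:split}(b), it suffices to estimate
\[
L(\tilde A)-L(A_c)=\E(f_{\tilde A}-f)^2+\lambda\tr(\tilde A-A_c)-2\,\E\big[(D-f)(f_{\tilde A}-f)\big].
\]
Only the last expectation is unknown. We split it over $X=S\cup\{f^2\le z^\top\Gamma z\}$ and its complement.

We have $\E[\one_Xz^\top Bz]\le s+2\Delta$ and $\E(D-f)^2\le\max_\V L$. Lemma~\ref{lem:short} with $Y=D-f$, $t=6d$ and $n'$ labels therefore handles $X$ and gives the last term of the bound.

On $X^c$ we have $f>0$, and $u=B^{1/2}z/f$ satisfies $\|u\|^2\le2$. Regard matrices as vectors under the trace inner product, and set
\[
\mathrm d\nu=\frac{\one_{X^c}f^2}{8\Delta}\,\mathrm d\mathbb P,\qquad Y=\frac Df-1,\qquad\chi=12d\,uu^\top,\qquad\theta=\frac{B^{-1/2}(\tilde A-A_c)B^{-1/2}}{12d}.
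\]
Then $r_\theta=f_{\tilde A}/f-1$, and the part of the expectation on $X^c$ is $8\Delta\int\E[Y\mid z]r_\theta\dn$. By \eqref{eq:center}, $\|\theta\|\le1$ and $\gamma\le f_{\tilde A}^2/f^2\le12d$. By \eqref{eq:hyp}, $\int r_\theta^2\dn\le1$.

It remains to bound the effective dimension of $\chi$. Let $P$ project onto the range of $B^{1/2}\Pi$. Then
\[
\int\|u-Pu\|^2\dn\le\frac{\E\|B^{1/2}(I-\Pi)z\|^2}{8\Delta}\le\frac{\zeta\tr A_c+\Delta}{8\Delta}\le\frac38 .
\]
Moreover $\|uu^\top-Puu^\top P\|^2=\|u\|^4-\|Pu\|^4\le4\|u-Pu\|^2$. The projection $Q\mapsto PQP$ has rank at most $4d^2$. So \eqref{eq:trace} shows that Lemma~\ref{lem:local} applies with $M=4d^2+(12d)^2\cdot4\cdot\frac38=220d^2$. Since $\rho^2\le\max_\V L/(8\Delta)$, it gives the remaining term.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps,\delta\le1/2$, $d=\max\{2,d_{\eps\lambda}\}$ and $T=\lceil\log_2(45\kappa/\eps)\rceil$. There is an active learner that requests
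\[
O\bigg(\Big(\frac{d^2}{\eps}\,T\log^5\frac d\eps+\frac d{\eps^2}\Big)\log\frac T\delta\bigg)
\]
labels and, with probability at least $1-\delta$, returns $\hat W$ with $L(\hat W)\le(1+\eps)L^*$.
\end{theorem}

\begin{proof}
Every estimate below is the pointwise median of $O(\log(T/\delta))$ independent copies. By Markov's and Hoeffding's inequalities, its uniform error is at most four times the bound on the expected error, except with probability $\delta/(T+1)$. There are at most $T+1$ estimates, and we assume that none fails.

\emph{Finding the scale.} Let $g=\sup\{\E[Df_A]:v(A)\le1\}$. By \eqref{eq:L} and homogeneity,
\[
\E D^2-g^2\le L(A)\le\E D^2+v(A).
\]
Cauchy--Schwarz gives $g^2\le(1-1/\kappa)\E D^2$, so $\E D^2\le\kappa L^*$. From $L(A^*)\le L(0)$ we get $v(A^*)\le4g^2$. Lemma~\ref{lem:short}, with $B=(\Sigma+\lambda I)^{-1}$, $t=1$, $Y=D$ and $n=O(d/\eps)$, yields $\hat g\ge0$ with
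\[
|\hat g-g|\le\xi:=\sqrt{\eps\,\E D^2}/20 .
\]
Set $\V_0=\{A\succeq0:v(A)\le16\hat g^2\}$ and $\Delta_0=20\hat g^2$. The output will lie in $\V_0$; if $\hat g=0$ the learner returns $0$ at once.

If $g\le2\xi$, every $A\in\V_0$ satisfies $L(A)-L^*\le148\xi^2\le\eps L^*$, because $L^*\ge0.99\,\E D^2$. The output is then correct whatever happens next. Otherwise $g/2\le\hat g\le3g/2$. In that case $\Delta_0\le45\kappa L^*$, and the following holds for $i=0$:
\begin{equation}\label{eq:inv}
A^*\in\V_i,\qquad\max_{\V_i}L\le L^*+\Delta_i,\qquad\text{where }\Delta_i=2^{-i}\Delta_0 .
\end{equation}

\emph{The rounds.} In round $i=0,\dots,T-1$, the learner considers all sets $S$ that satisfy the middle condition of \eqref{eq:hyp} for $\V_i$ and $\Delta_i$. The whole support is one such set. It chooses one that minimizes $s_i=\max_{A\in\V_i}\E[\one_Sf_A^2]$. It stops and returns any element of $\V_i$ if
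\begin{equation}\label{eq:stop}
\eps\lambda\max_{A\in\V_i}\tr A>2\Delta_i\qquad\text{or}\qquad\sum_{j\le i}s_j/\Delta_j>4T+8/\eps .
\end{equation}
Otherwise it applies Lemma~\ref{lem:round} with $\zeta=\eps\lambda$, a small absolute constant $\gamma$, and
\[
n=\Big\lceil\frac{Cd^2}{\eps}\log^4\frac d\eps\Big\rceil,\qquad n'=\Big\lceil\frac{Cd}{\eps}\Big(1+\frac{s_i}{\Delta_i}\Big)\Big\rceil .
\]
It lets $\V_{i+1}$ be the closed convex hull of $\{A\in\V_i:F(A)\le\inf F+\Delta_i/4\}$. After the last round it returns any element of $\V_T$. The second stopping rule enforces the stated number of labels on every run.

\emph{Correctness.} Suppose that \eqref{eq:inv} has held up to index $i$ and that $\Delta_i>\eps L^*$. On $\V_i$ we then have $\lambda\tr A\le L(A)\le2\Delta_i/\eps$. By Lemma~\ref{lem:split}(a) and the minimality of the learner's choice, $s_j\le4(L^*+\Delta_j)$ for $j\le i$. Hence
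\[
\sum_{j\le i}s_j/\Delta_j\le4T+8L^*/\Delta_i\le4T+8/\eps ,
\]
and neither condition in \eqref{eq:stop} holds. Since $\osc_{\V_i}L\le\Delta_i$, our parameters make the bound of Lemma~\ref{lem:round} at most $\Delta_i/32$. So $|F-L+L(A_c)|\le\Delta_i/8$ on $\V_i$. It follows that $A^*$ is retained and that every retained matrix has $L\le L^*+\Delta_i/2$. As $L$ is convex and continuous, \eqref{eq:inv} holds for $i+1$.

Therefore \eqref{eq:inv} holds at the first index $i$ with $\Delta_i\le\eps L^*$, and this index is at most $T$. The learner need not recognize it. The sets are nested, so the output lies in this $\V_i$.
\end{proof}

The regularization parameter enters only through the effective dimension and $\log\kappa$. It can therefore be made very small at little cost. We give the linear case first, with $\phi(x)=x\in\R^N$.

\begin{corollary}\label{cor:linear}
For $0<\eta\le1/2$, $\widetilde O(N^2\eps^{-1}\log(1/\eta)+N\eps^{-2})$ labels suffice to find, with probability at least $1-\delta$, a map with
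\[
R(\hat W)\le(1+\eps)\Big(\min_WR(W)+\eta\,\E D^2\Big).
\]
\end{corollary}

\begin{proof}
Change coordinates on the range of $\Sigma$ so that $\Sigma=I$, and take $\lambda=\eta$. A minimizer $W$ of $R$ is optimal among its multiples, so $\E\|Wz\|^2=\E[D\|Wz\|]$. Cauchy--Schwarz gives $\|W\|^2=\E\|Wz\|^2\le\E D^2$. Now apply Theorem~\ref{thm:main}.
\end{proof}

No bound on the features, the labels or the norm of $W$ appears here. For the RBF kernel on a bounded domain the cost of a small additive error is also polylogarithmic.

\begin{corollary}\label{cor:kernel}
Fix $N$ and $r$, and let $K(x,x')=e^{-\|x-x'\|^2}$ on the ball of radius $r$ in $\R^N$. For $\lambda\le1$, a learner with $\eps^{-2}\,\mathrm{polylog}(1/(\eps\lambda\delta))$ labels achieves, with probability at least $1-\delta$,
\[
R(\hat W)\le(1+\eps)\big(R(W)+\lambda\|W\|^2\big)\qquad\text{for every }W .
\]
\end{corollary}

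\begin{proof}
Expand $K(x,x')=e^{-\|x\|^2}e^{-\|x'\|^2}\sum_j(2\langle x,x'\rangle)^j/j!$. The features of degree below $p$ span at most $p^N$ dimensions. The others have total squared norm at most $\sum_{j\ge p}(2r^2)^j/j!\le e^{2er^2-p}$. By \eqref{eq:trace}, $d_\zeta\le p^N+4e^{2er^2-p}/\zeta$, so $d_{\eps\lambda}=O(\log^N(1/(\eps\lambda)))$. Also $\kappa\le2+2/\lambda$.
\end{proof}

The same method applies when the output dimension or the norm is constrained, even though a rank constraint destroys convexity.

\begin{theorem}\label{thm:rank}
Let $\mathcal H=\{W:\rank W\le k,\ \|W\|\le\Lambda\}$, where $k$ and $\Lambda$ may be infinite, and let $d=\max\{2,d_\lambda\}$. With $\widetilde O(d^2\eps^{-4}\log\kappa)$ labels one can find, with probability at least $1-\delta$, a map $\hat W\in\mathcal H$ with $L(\hat W)\le(1+\eps)\inf_{\mathcal H}L$.
\end{theorem}

\begin{proof}
Restricting $W$ to a subspace increases neither its rank nor its norm, so the reduction to finite support still applies. Let $A^*$ and $L^*$ now refer to the minimum over $\mathcal H$. Since $0\in\mathcal H$, the first step of Theorem~\ref{thm:main} is valid after intersecting $\V_0$ with $\mathcal H$.

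In round $i$, apply Lemma~\ref{lem:round} to the convex hull of $\V_i$, with $\Delta=2\Delta_i/\eps$, $\zeta=\lambda$, $S=\emptyset$ and $s=0$. Stop if \eqref{eq:hyp} fails. While \eqref{eq:inv} holds and $\Delta_i>\eps L^*$, we have $0\le L\le\Delta$ on this hull, which implies \eqref{eq:hyp}. Taking $\gamma=c\eps^2$, $n=\lceil Cd^2\eps^{-4}\log^4(d/\eps)\rceil$ and $n'=\lceil Cd\eps^{-2}\rceil$ makes the expected error at most $\Delta_i/32$. Let $\V_{i+1}$ be the closure of $\{A\in\V_i:F(A)\le\inf_{\V_i}F+\Delta_i/4\}$. These sets stay in $\mathcal H$, and the induction is unchanged.
\end{proof}

We turn to the lower bounds. They hold even if the learner may use any output dimension and only has to compete with maps into the plane.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ be an integer and $\kappa_0\ge d^{\,C}$. Consider all instances with features in $\R^d$, independent and identically distributed objects $x,x'$, and $\kappa\le\kappa_0$. Suppose that on each of them a learner with $Q$ labels achieves
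\[
L(\hat W)\le(1+\eps)\min_{\rank W\le2}L(W)
\]
with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If $\eps\le1/240$, then $\displaystyle Q\ge c\Big(\frac{d^2}{\eps}\,\frac{\log\kappa_0}{\log d}+\frac d{\eps^2}\Big)$.
\item[(b)] If the learner is nonadaptive, then $Q\ge c\,\kappa_0^{1/3}$, even for $d=2$ and $\eps=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Any law of $(z,D)$ can be simulated with independent objects. With probability $1-\alpha$ let the object be blank, with feature $0$, and otherwise draw its feature from the law of $z$. A pair with exactly one blank gets the corresponding label, and every other pair gets the label $0$. With regularization $2\alpha(1-\alpha)\lambda$, the new objective is
\[
2\alpha(1-\alpha)L(W)+\alpha^2\,\E\|W(z-z')\|^2,
\]
where $z'$ is an independent copy of $z$. The second term is $O(\alpha^2)L(W)$ uniformly in $W$, and the condition number tends to $\kappa$ as $\alpha\to0$. So, after doubling $\eps$, we may use arbitrary laws with $\kappa<\kappa_0$. From now on $\eps\le1/120$ in (a), and $\eps=1$ in (b).

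\emph{The first term of (a).} Let $c_0=10^{-3}$. There are unit vectors $y_1,\dots,y_J\in\R^{d-1}$, with $c_0d^2/16\le J\le d^2$, such that
\[
\sum_{j'\ne j}\langle y_j,y_{j'}\rangle^4\le c_0\qquad\text{for every }j .
\]
Indeed, among $\lceil c_0d^2/8\rceil$ random unit vectors each sum has mean at most $c_0/2$, since $\E\langle y,y'\rangle^4=3/(d^2-1)\le4/d^2$. In some outcome at least half of the sums are at most $c_0$, and we keep those vectors.

Let $b=J/c_0$ and $t_i=b^{-i}$ for $1\le i\le H$. Give the point $z_{ij}=(t_i,y_j)$ a probability $\mu_i$ proportional to $t_i$. Since $J\sum_it_i\le1$, we have $\mu_i\ge t_i$. Take $\lambda=c_0t_H^3$. Then $\kappa\le2+2000\,b^{3H}$, so we can choose $H\ge c\log\kappa_0/\log d$.

In the null instance the label of $z_{ij}$ is $t_i$. Instance $(i,j)$ differs only at $z_{ij}$, where with probability $p=10\eps$ the label is raised by $(\sqrt2-1)t_i/p$. The mean label there is $\sqrt2\,t_i$. With $G=(\sqrt2-1)^2\mu_it_i^2$, we have $\E(D-\bar D)^2\le G/p$.

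The rank-two map $W(t,y)=(t,\,t_i\langle y_j,y\rangle)$ predicts the mean label of instance $(i,j)$ exactly at $z_{ij}$. At any other point $z_{i'j'}$ its error is at most
\[
\min\big\{t_i,\ t_i^2\langle y_j,y_{j'}\rangle^2/(2t_{i'})\big\}.
\]
Summing over $i'=i$, $i'<i$ and $i'>i$, and adding the penalty,
\[
\E(\|Wz\|-\bar D)^2+\lambda\|W\|^2\le\Big(\frac{c_0}4+\frac J{2b}+\frac{2J}b+2c_0\Big)\mu_it_i^2\le\frac G{10}.
\]
In the null instance, the map $(t,y)\mapsto t$ has $L=\lambda\le G/10$. In either instance, therefore, a successful output satisfies
\[
\E(\|\hat Wz\|-\bar D)^2\le(1+\eps)G/10+\eps G/p<G/4 .
\]
The two mean label functions are at distance $\sqrt G$, so no output succeeds in both. The two output laws thus differ by at least $1/3$ in total variation. Couple the runs until a raised label appears. If $Q_{ij}$ is the expected number of queries at $z_{ij}$ in the null instance, this gives $pQ_{ij}\ge1/3$. Summing, $Q\ge HJ/(30\eps)$.

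\emph{The second term of (a).} Take $m=\lfloor d/2\rfloor$ orthogonal planes. In each, with orthonormal basis $e_1,e_2$, give probability $1/(4m)$ to each of $e_1$, $e_2$ and $z_\pm=(e_1\pm e_2)/\sqrt2$. Let $\lambda=1/(4m)$, so that $\kappa=4$, and let $\beta=120\eps$. Each plane has an independent uniform hidden sign $\omega$. The labels of $e_1,e_2$ are $1$, and the label of $z_{-\omega}$ is $0$. The label of $z_\omega$ is $1/\beta$ with probability $\beta^2$, and $0$ otherwise.

Put $2a^2=\|We_1\|^2+\|We_2\|^2=\|Wz_+\|^2+\|Wz_-\|^2$. The plane contributes to $4mL(W)$ the amount
\[
3+6a^2-2(\|We_1\|+\|We_2\|)-2\beta\|Wz_\omega\|\ \ge\ 3+6a^2-4a-2\beta\|Wz_\omega\| .
\]
Its minimum is $3-(2+\sqrt2\beta)^2/6$, attained with $We_2=\omega We_1$. A single rank-one map attains this in all planes. Guess $\omega$ to be the sign for which $\|\hat Wz_\pm\|$ is larger. If the guess is wrong, then $\|\hat Wz_\omega\|\le a$ and the contribution is at least $3-(2+\beta)^2/6$. This exceeds the minimum by at least $\beta/4$. A successful output therefore makes at most $12\eps m/\beta=m/10$ wrong guesses, and the expected number of wrong guesses is at most $0.4m$.

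On the other hand, by the same coupling as before, flipping one hidden sign changes the output law in total variation by at most $\beta^2$ times the expected number of queries in that plane. Averaging over the signs, the expected number of wrong guesses is at least $(m-\beta^2Q)/2$. Hence $Q\ge m/(5\beta^2)$.

\emph{Part (b).} Let $z$ be uniform on the unit circle, let $y$ be a unit vector, and put $t=|\langle y,z\rangle|$. Let $\lambda=\eta^3/300$ with $\eta\le1/300$; we can take $\eta=O(\kappa_0^{-1/3})$. In the first instance $D=t$. In the second, $D=\sqrt{t^2+\eta^2}$ on the set $\{t\le300\eta\}$ and $D=t$ elsewhere.

We have $\E[t^{-2}\one_{t>300\eta}]\le1/(300\eta)$. The matrices $yy^\top$ and $yy^\top+\eta^2I$ therefore show that $L^*\le\eta^3/100$ in the two instances. So a successful output is within squared distance $\eta^3/50$ of its label function. The set $\{t\le\eta\}$ alone puts the two label functions at squared distance at least $\eta^3/10>4\eta^3/50$. Hence no output succeeds in both, and for every $y$ the learner must query $\{t\le300\eta\}$ with probability at least $1/3$. For uniformly random $y$, each query chosen in advance lands there with probability at most $300\eta$. Thus $Q\ge1/(900\eta)$.
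\end{proof}

Part (b) covers random sampling of pairs, leverage score sampling, and any fixed design for regressing $D^2$ on $zz^\top$. None of these can attain the guarantee of Theorem~\ref{thm:main}.

\section{Conclusion}

The number of comparisons needed to learn a kernel similarity to relative error $\eps$ is $\widetilde\Theta(d^2\eps^{-1}\log\kappa+d\eps^{-2})$ in the worst case. This budget depends only on the accuracy, the regularization and the covariance of the features, so it can be calculated before any dissimilarity is measured. The pairs themselves have to be chosen as the measurements arrive. Two questions remain. We have counted labels only, and we do not know a polynomial-time learner with the same label complexity. For a fixed output dimension $k\ge2$ our bounds match in $d$ and $\kappa$ up to logarithmic factors, but not in $\eps$.

\end{document}
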